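# A complexity trichotomy for multiline addressing of bounded bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The driver of a passive matrix OLED display can shorten the addressing time of an image by switching several rows at once. We determine the complexity of minimizing this time for every fixed number of grey levels and every *addressing scheme*. A scheme is a finite family of row patterns, usable at any position, that contains the single row and at least one further pattern. Unless P = NP, the only polynomial case is the known one of black/white images with one type of doubleline. With one type of doubleline and three grey levels, the problem is NP-complete. For every other scheme, it is NP-complete even to decide whether a black/white image can be shown faster than row by row. This answers Karrenbauer's question on the Matchable Subset Problem for bounded bandwidth. We also prove that the LP-relaxation for consecutive doublelines is universal: with four grey levels, its optimal face can be any rational polytope, up to affine isomorphism. Finally, for each fixed scheme and number of grey levels, we give a fully combinatorial $(1+\varepsilon)$-approximation that buffers $O(1/\varepsilon)$ rows and spends $2^{O(1/\varepsilon)}$ time per pixel. In all NP-complete cases, this exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

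## 1 Introduction

A passive matrix OLED display has one switch per row and one per column. A pixel emits light while both of its switches are closed. An image is therefore shown as a rapid sequence of subframes, which the eye adds up. A shorter sequence reaches the same brightness with a lower current, and a lower current makes the diodes last longer.

The traditional driver activates one row at a time. *Multiline addressing* activates several, which then receive the same content. For instance, the following image takes two time units instead of three.

$$\begin{pmatrix}1&0&1\\1&1&1\\0&1&0\end{pmatrix}=\begin{pmatrix}1&0&1\\1&0&1\\0&0&0\end{pmatrix}+\begin{pmatrix}0&0&0\\0&1&0\\0&1&0\end{pmatrix}$$

A driver chip has little memory and little time, so the designer restricts the rows that may be combined. One may allow two consecutive rows, up to $k$ consecutive rows, two rows at distance at most $b$, and so on. We ask for which restrictions of this kind a shortest decomposition can be computed efficiently, and how close one can get for the others.

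### Previous Work

Eisenbrand, Karrenbauer, Skutella, and Xu [2] modeled the addressing of consecutive rows by network flows and developed fully combinatorial heuristics, i.e. ones that only add, subtract, and compare (see also [4]). Eisenbrand, Karrenbauer, and Xu [3] solved *Consecutive Doubleline Addressing* (CDA) for black/white images in polynomial time. They also studied an online version, and they treated greyscale images heuristically.

Karrenbauer [1] allowed arbitrary pairs of rows. He formulated the black/white case as the *Matchable Subset Problem* and proved it NP-complete and APX-hard. His reduction combines rows at unbounded distance. He proposed to bound this distance by a bandwidth $b$ and left the complexity for $b>1$ open. He also named the combination of more than two distributed rows as a further goal. We are not aware of an earlier hardness result or approximation scheme for any fixed finite family of row patterns.

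Universality theorems are known for other structured linear programs, for example two-commodity flows [5], three-way transportation problems [6], and several standard LP-relaxations [7].

### Contributions of this paper

We classify all finite translation-invariant schemes that permit single rows, for every number of grey levels (Theorem 1). The classification covers every bandwidth and every number of consecutive or distributed rows. In particular, it shows that greyscale CDA, the variant that reached the market [1], is NP-complete.

The Matchable Subset Problem turns out to be NP-complete from bandwidth two on. If the graph has no self-loops, it is polynomial for bandwidth two and NP-complete for bandwidth three (Theorem 5).

The construction for CDA also shows that its LP-relaxation, although it lives on a path, can express every rational polytope (Theorem 3). It follows that a controller with a faster clock, as suggested in [1] to cope with fractional solutions, still faces an NP-hard problem if it is to be exactly optimal.

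On the positive side, the addressing time can be approximated arbitrarily well for every scheme (Theorem 6). Here we use the shifting technique of Baker [8] and of Hochbaum and Maass [9].

## 2 An Integer Programming Formulation

A *pattern* is a finite set of integers with minimum $0$. A *scheme* is a finite set $\mathcal F$ of patterns that contains $\{0\}$ and at least one other pattern. We write $D$ for the largest integer occurring in a pattern and $\kappa$ for the largest cardinality of a pattern. A scheme is *simple* if it equals $\{\{0\},\{0,d\}\}$ for some $d\ge1$. CDA is the case $d=1$.

The rows of the display are numbered by $n$ consecutive integers. A *line* is a translate of a pattern, and $E$ is the set of lines contained in the display. For an image $R=(r_{ij})\in\{0,\dots,\varrho\}^{n\times m}$, consider the program

$$\begin{aligned}\min\quad&u(E)\\ \text{s.t.}\quad&\textstyle\sum_{e\ni i}f_j(e)=r_{ij}&&\text{for all }i,j\\&0\le f_j(e)\le u(e)&&\text{for all }e,j.\end{aligned}\tag{1}$$

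As usual, a function applied to a set means the sum over that set. We call $u$ a *timing* if it is part of an integer solution of (1), and a *fractional timing* if it is part of a real one. Its *length* is $u(E)$. We say that $u$ *displays* column $j$ if a suitable $f_j$ exists.

Let $\mathrm{OPT}$ be the minimum length of a timing. Put $\bar r_i=\max_j r_{ij}$. Row-by-row addressing has length $T=\sum_i\bar r_i$. The lines through row $i$ need total capacity at least $\bar r_i$, so

$$T/\kappa\le\mathrm{OPT}\le T.$$

The *saving* of a timing $u$ is $T-u(E)$.

**Theorem 1.** *Fix a scheme $\mathcal F$ and an integer $\varrho\ge1$.*

*(a) If $\mathcal F$ is simple and $\varrho=1$, an optimal timing can be found in polynomial time.*

*(b) If $\mathcal F$ is simple and $\varrho\ge2$, it is NP-complete to decide whether $\mathrm{OPT}\le K$ for a given $K$. The maximum saving has a polynomial-time approximation scheme.*

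*(c) If $\mathcal F$ is not simple, it is NP-complete to decide whether $\mathrm{OPT}<T$. Hence the maximum saving cannot be approximated within any factor in polynomial time, unless P = NP.*

Let $g$ be the greatest common divisor of all integers occurring in patterns. The residue classes of rows modulo $g$ form independent instances for the scheme $\mathcal F/g$. Conversely, an instance for $\mathcal F/g$ becomes one for $\mathcal F$ if we insert $g-1$ dark rows between any two neighboring rows. So we assume $g=1$ from now on, and the only simple scheme is CDA.

Part (a) is then the result of [3]. Part (b) consists of Theorems 2 and 7, and part (c) is Theorem 4. Membership in NP is witnessed throughout by a solution of (1).

We reduce from two NP-complete problems [10, 11].

- In *One-in-Three 3SAT* there are $N\ge2$ variables. We number the literals $1,\dots,2N$ so that $\ell$ and $\ell+N$ are complementary. A *test* is a complementary pair or a clause of three distinct literals. We seek a set of literals, called true, that meets every test exactly once.
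- In *Not-All-Equal 3SAT* we are given triples of unnegated variables. We seek a $0/1$ assignment that is constant on no triple.

## 3 The Combinatorics of Consecutive Doublelines

In this section the scheme is CDA. We write $a_i=u(\{i\})$, and $\mathbf 1_X$ for the characteristic vector of a set $X$ of rows. The equations of (1) for one column form an interval matrix, which is totally unimodular. Hence a fractional timing with integer values is a timing.

Suppose that $f\le u$ produces the column $r$, and let $p\le q$ be rows of equal parity. In the alternating sum of the equations for rows $p,\dots,q$, the inner doublelines cancel. This gives

$$\sum_{i=p}^q(-1)^{i-p}r(i)\;\le\;f(\{p-1,p\})+a_p+a_{p+2}+\dots+a_q+f(\{q,q+1\}).\tag{2}$$

Each of the two boundary terms is at most the capacity of its line. It vanishes if $r$ is zero in row $p-1$ or $q+1$, respectively. These are the inequalities of [1, Theorem 1] for a path.

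### 3.1 Encoding a System of Equations

Consider a polytope

$$Q=\Big\{x\ge0:\ \sum_{v\in S}x_v=1\ \text{ for all }S\in\mathcal S\Big\},\tag{3}$$

where every $S$ has at least two elements and every variable occurs in some $S$.

List all equations, and then list them all a second time. Each listed equation, say $x_1+\dots+x_k=1$, yields a *gadget* of $2k$ *cells* in the order

$$c_1,\dots,c_k,d_k,\dots,d_1.$$

The *opening* cell $c_i$ and the *closing* cell $d_i$ are *partners*, and both carry the variable $x_i$.

Let $H$ be the total number of cells. The display has rows $0,\dots,4H$. We identify the cells, gadget after gadget, with the rows $2,6,\dots,4H-2$. Any two intervals $[c_i,d_i]$ between partners are then nested or disjoint. The rows divisible by $4$ are called *drains*.

The *port* of an opening cell $c$ is the line $\pi_c=\{c,c+1\}$. The port of a closing cell $d$ is $\pi_d=\{d-1,d\}$. The other doubleline through a cell is its *outer line*.

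For $t\in[0,1]^H$, indexed by the cells, define $u_t$ as follows.

- Singlelines have capacity $1$ at drains, $t_c$ at each cell $c$, and $0$ at odd rows.
- The port of a cell $c$ has capacity $2-t_c$. All other doublelines have capacity $1$.

Every $u_t$ has length $K:=6H+1$. For $x\in Q$, let $t(x)$ equal $x_v$ on the opening cells that carry $x_v$, and $1-x_v$ on the closing ones.

For cells $p<q$ of one gadget, let $A(p,q)$ be the column with support $[p,q]$ that has value $2$ on the drains and closing cells strictly between $p$ and $q$, and value $1$ on the rest of $[p,q]$. The image $R$ has the following columns.

- **C1.** For each drain $i$, the column $\mathbf 1_{\{i\}}$.
- **C2.** For each doubleline $e$, the column $\mathbf 1_e$, increased by one on the drain in $e$ if there is one.
- **C3.** For each cell, the column with value $2$ on both rows of its port, $1$ on the drain next to the port, and $0$ elsewhere.
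- **C4.** For each opening cell $c$ and each closing cell $d>c$ that carry the same variable, the column $\mathbf 1_{[c-2,d+2]}+\mathbf 1_{\pi_c}+\mathbf 1_{\pi_d}$.
- **C5.** For each gadget, the columns $A(c_1,c_k)$ and $A(d_k,d_1)$.
- **C6.** For all partners $c_i,d_i$ and each of their two outer lines $e$, the column $A(c_i,d_i)+\mathbf 1_e$.

All entries of $R$ lie in $\{0,1,2\}$. A second image $R^+$, with entries in $\{0,1,2,3\}$, consists of $R$ and these additional columns.

- **C7.** For each drain, its column C1 plus $\mathbf 1_e$ for every doubleline $e$ through it. For each cell, its column C3 plus $\mathbf 1_e$ for its outer line $e$.

**Lemma 1.** *If $x\in Q$, then $u_{t(x)}$ is a fractional timing of $R^+$. If $u_t$ is a fractional timing of $R$, then $t=t(x)$ for some $x\in Q$.*

*Proof.* Let $t=t(x)$. The columns C1 and C2 are clearly displayed. For the column C3 of a cell $c$, put $t_c$ on $\{c\}$, $2-t_c$ on the port, $t_c$ on the next doubleline, and $1-t_c$ on the singleline of the drain. The columns C7 add one unit on lines that C1 and C3, respectively, leave unused.

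For C4, give the doublelines inside $[c-2,d+2]$ the values $1-t_c,\,t_c,\,1-t_c,\dots,t_c$. Put $t_c$ on $\{c-2\}$ and $1-t_c$ on $\{d+2\}$, and add one unit on $\pi_c$ and on $\pi_d$. These two ports then carry $2-t_c$ and $1+t_c=2-t_d$, which is allowed.

Now let $r=A(p,q)$ be one of the columns occurring in C5 and C6. For a cell $c\in[p,q]$, let $\sigma(c)$ be the sum of $t_{c'}+1-r(c')$ over all cells $c'\in[p,c]$. The values are as follows.

- For $A(c_1,c_k)$, we have $\sigma(c_j)=x_1+\dots+x_j$.
- For $A(d_k,d_1)$, we have $\sigma(d_j)=x_1+\dots+x_{j-1}$ if $j>1$.
- For $A(c_i,d_i)$, we have $\sigma(c_j)=x_i+\dots+x_j$, and $\sigma(d_j)=x_i+\dots+x_{j-1}$ if $j>i$.

In each case $0\le\sigma\le1$ and $\sigma(q)=1$. Use all singlelines in $[p,q]$ to their full capacity. Give the four doublelines after each cell $c\in[p,q)$ the values $1-\sigma(c),\sigma(c),1-\sigma(c),\sigma(c)$. This produces $r$. The additional line in C6 lies outside $[p,q]$ and is still free. This proves the first claim.

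Conversely, let $u_t$ display $R$. Apply (2) to a column C4 and the rows $c+1,\dots,d-1$. The left-hand side is $3$, so

$$t_c+t_d\le1.\tag{4}$$

Next apply (2) to $A(p,q)$ and the rows $p,\dots,q$. Each drain contributes one extra unit to both sides, which leaves

$$\sum_{\text{cells }c\in[p,q]}t_c\ \ge\ 1+\#\{\text{closing cells strictly between }p\text{ and }q\}.\tag{5}$$

By C5, every gadget thus satisfies $\sum_i t_{c_i}\ge1$ and $\sum_i t_{d_i}\ge k-1$. Together with (4), this forces $\sum_i t_{c_i}=1$ and $t_{d_i}=1-t_{c_i}$.

Consequently, (4) gives $t_c\le t_{c'}$ whenever two opening cells $c<c'$ carry the same variable. The opening cells of both copies of an equation sum to $1$, so the two copies have the same values. Every gadget of the first list precedes every gadget of the second. Hence the inequality holds in both directions for any two occurrences of a variable, and $t=t(x)$ with $x\in Q$. □

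### 3.2 Three Grey Levels

It remains to exclude timings that are not of the form $u_t$. The danger is a timing that gives some doublelines capacity zero, because this splits the image into independent parts. The columns C6 and the nesting of the partners make that too expensive.

**Lemma 2.** *Every integer timing $u$ of $R$ with $u(E)\le K$ equals $u_t$ for some $t\in\{0,1\}^H$.*

*Proof.* Call a doubleline $e$ *broken* if $u(e)=0$, and let $u'(e)=\max\{u(e)-1,0\}$. Define the *slack* of a row by

$$s_i=a_i\quad(i\text{ odd}),\qquad s_i=a_i-1+\sum_{\text{doublelines }e\ni i}u'(e)\quad(i\text{ even}).$$

There are $2H+1$ even rows, and each of the $4H$ doublelines contains exactly one of them. If $z$ lines are broken, then

$$u(E)=K+\sum_is_i-z.\tag{6}$$

The columns C1 give $a_i\ge1$ at drains, and the columns C3 give $a_c+u(\pi_c)\ge2$ at cells. Hence all slacks are nonnegative integers.

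The broken lines divide the rows into $z+1$ *segments*. Suppose that all rows of a segment have slack zero. Then the same two inequalities show that, on all lines inside this segment, $u$ has the form $u_t$ with $t_c=a_c\in\{0,1\}$. For $z=0$, the lemma now follows from (6).

Let $z\ge1$. By (6), some segment $I$ has total slack zero. Consider a row of a broken line $e$.

- If it is an odd row, its singleline has capacity at least $1$, by C2.
- If it is a drain, its singleline has capacity at least $2$, by C2.
- If it is a cell with port $e$, its singleline has capacity at least $2$, by C3.

In all three cases the slack is positive. Therefore $I$ begins either at row $0$ or at an opening cell whose outer line is broken. It ends either at row $4H$ or at a closing cell whose outer line is broken. At least one of its ends is a cell.

Some cell at an end of $I$ has its partner in $I$. This is clear if $I$ contains row $0$ or row $4H$. Otherwise it holds because two intervals between partners cannot cross.

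So there are partners with $[c_i,d_i]\subseteq I$ and a broken outer line $e$. Apply (2) to the column $A(c_i,d_i)+\mathbf 1_e$ and the rows $c_i,\dots,d_i$. Both boundary terms vanish, and the left-hand side is larger by one than in the derivation of (5). Hence

$$\sum_{j=i}^k(t_{c_j}+t_{d_j})\ge k-i+2.$$

The derivation of (4) for the partners $c_j,d_j$ with $j\ge i$ involves only the capacities of lines inside $I$. It bounds the same sum by $k-i+1$, a contradiction. □

**Theorem 2.** *For CDA and images with entries in $\{0,1,2\}$, it is NP-complete to decide whether $\mathrm{OPT}\le K$.*

*Proof.* In (3), take one variable for each literal of a One-in-Three 3SAT instance, and let $\mathcal S$ be the set of tests. By Lemmas 1 and 2, $\mathrm{OPT}\le K$ if and only if $Q$ contains a $0/1$ point. □

### 3.3 The LP-Relaxation

**Lemma 3.** *Every fractional timing of $R^+$ has length at least $K$. Those of length $K$ are exactly the $u_{t(x)}$ with $x\in Q$.*

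*Proof.* By C7, the lines through an even row have total capacity at least $3$, or at least $2$ for the rows $0$ and $4H$. Summing over the even rows gives

$$u(E)\ge K+\sum_{i\text{ odd}}a_i.$$

Suppose $u(E)=K$. Then all these bounds are tight and $a_i=0$ for odd $i$. By C2, every doubleline has capacity at least $1$. Together with C1 and C3, tightness now forces $u=u_t$ with $t_c=a_c\in[0,1]$. Lemma 1 completes the proof. □

**Theorem 3.** *Let $P=\{z\in\mathbb R^N_{\ge0}:Bz=\beta\}$ be bounded, with $B$ and $\beta$ integral. In polynomial time one can construct an image with entries in $\{0,1,2,3\}$, integers $K$ and $M$, and rows $i_1,\dots,i_N$ with the following properties. Every fractional CDA timing has length at least $K$. The map*

$$u\mapsto M\cdot(a_{i_1},\dots,a_{i_N})$$

*is a bijection from the fractional timings of length $K$ onto $P$. It sends $u$ to an integer point if and only if $Mu$ is integral.*

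*Proof.* We bring $P$ into the form (3) by the standard use of repeated doubling (cf. [5–7]). Rearrange the equations so that both sides have nonnegative coefficients. Each side can be computed from $0,1,z_1,\dots,z_N$ by polynomially many additions. Choose a power of two $M$, of polynomial bit length, that bounds all these inputs and intermediate values on $P$. Compute $M$ as well, from $1$ by doubling.

For each value $w$ in this computation, introduce a variable $x_w$ that stands for $w/M$, and a variable $\bar x_w$ with $x_w+\bar x_w=1$.

- An equality $w=w'$ becomes $x_w+\bar x_{w'}=1$.
- An addition $w=w'+w''$ becomes $x_{w'}+x_{w''}+\bar x_w=1$. If the two summands are the same variable, we first copy it by an equality.
- The addition $0=0+0$ forces $x_0=0$.
- The equation $x_M+x_0=1$ then forces the variable for the constant $1$ to equal $1/M$.

The resulting polytope $Q$ is in bijection with $P$. Under this bijection, each coordinate of $Mx$ is an affine function of $z$ with integer coefficients. Apply Lemma 3, and let $i_j$ be an opening cell that carries $x_{z_j}$. □

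**Corollary 1.** *Consider CDA with entries in $\{0,1,2,3\}$. There are images with $n$ rows whose unique optimal fractional timing has a denominator of size $2^{\Omega(n)}$. Moreover, for each fixed integer $q\ge2$, it is NP-hard to find a shortest fractional timing with values in $\frac1q\mathbb Z$.*

*Proof.* For the first claim take $P=\{z\ge0:2^sz=1\}$. The construction uses $O(s)$ rows.

For the second, take a One-in-Three 3SAT instance and the equations

$$w_1+\dots+w_q=1,\qquad w_i+\bar w=1\ \ (1\le i\le q),\qquad \bar w+\sum_{\ell\in S}x_\ell=1\ \ (S\text{ a test}).$$

They force every test to sum to $1/q$. So they have a nonnegative solution with values in $\frac1q\mathbb Z$ if and only if the instance is satisfiable. Now apply Lemma 3. □

## 4 Hardness Results for Black/White Images

We now identify a column with the set of its lit rows. Let $V$ be the union of all columns, so that $T=|V|$. A timing may be taken to be a set of lines, and it displays a column if some of its lines partition that column. We call such a partition a *tiling*.

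The following lemma lets us argue about a scheme without knowing all of its patterns.

**Lemma 4.** *If $\mathrm{OPT}<|V|$, there is a nonzero vector $y\in\mathbb R^V$ such that the following holds for every column $C$.*

*(i) $y(C)=0$.*

*(ii) If $p\in V$ and $y$ vanishes on the rows of $C$ strictly between $p$ and $p+D$, then $y(\{i\in C:i\le p\})\in\{0,y_p\}$.*

*Proof.* An optimal timing has fewer than $|V|$ lines, all contained in $V$. So some $y\ne0$ satisfies $y(e)=0$ for each of them. Tile $C$ by these lines. This gives (i).

For (ii), add up the contributions of the tiles. A tile contributes zero if it has no row $\le p$, or if $y$ vanishes on all of its rows $>p$. Any other tile has a row $\le p$ and a row $\ge p+D$. Its smallest row is then $p$, so it contributes $y_p$. At most one tile contains $p$. □

**Theorem 4.** *For every scheme that is not simple, it is NP-complete to decide whether a black/white image satisfies $\mathrm{OPT}<T$.*

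Such a scheme has $D\ge2$. The proof depends on whether the full interval $\{0,1,\dots,D\}$ is a pattern.

### 4.1 Schemes without the Full Interval

Choose a pattern $F$ with $\max F=D$, and let $W=F+D\mathbb Z$. By assumption, $W\ne\mathbb Z$.

**Lemma 5.** *There is a line $G$ with $0\in G\subseteq(-D,D)$ and $G\not\subseteq W$.*

*Proof.* Suppose not. Then $F-f\subseteq W$ for every $f\in F$ with $0<f<D$, and the same is trivially true for $f\in\{0,D\}$. Thus $W$ is closed under subtraction. It follows that $W=h\mathbb Z$ for a divisor $h\ge2$ of $D$.

Since $g=1$, some pattern $F'$ has an element $f$ that is not divisible by $h$. Then $0<f<D$, and the line $F'-f$ contains $0$ and $-f\notin W$. This is a contradiction. □

Fix such a line $G$ and an element $o\in G\setminus W$. Given an instance of One-in-Three 3SAT, put $J=2N+1$ and use the rows $0,\dots,2JD$. Define

$$s_i=iD\ \ (0\le i\le2J),\qquad F_i=F+s_i\ \ (0\le i<2J),$$

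and for each literal $\ell$,

$$G_\ell=G+s_{2\ell},\qquad o_\ell=o+s_{2\ell}.$$

The line $G_\ell$ lies strictly between $s_{2\ell-1}$ and $s_{2\ell+1}$. The row $o_\ell$ belongs to no $F_i$.

Let $V$ be the union of all $F_i$ and all $G_\ell$. The rows of $V$ other than the $s_i$ and the $o_\ell$ are *fillers*. The image has a singleton column for each filler, a column $F_i$ for each $i$, and for each test $S$ the column

$$C_S=\bigcup_iF_i\ \cup\ \bigcup_{\ell\in S}G_\ell.$$

Suppose the instance is satisfiable. Take the singlelines of all fillers, all lines $F_i$, the line $G_\ell$ for each true literal, and the singleline $\{o_\ell\}$ for each false literal. These are $|V|-1$ lines. If $\ell$ is the true literal of a test $S$, then the lines

$$F_0,F_2,\dots,F_{2\ell-2},\quad G_\ell,\quad F_{2\ell+1},F_{2\ell+3},\dots,F_{2J-1}$$

are disjoint subsets of $C_S$ and cover all $s_i$. Every remaining row of $C_S$ is a filler or the row $o_{\ell'}$ of a false literal, so its singleline is available. Hence $\mathrm{OPT}<|V|$.

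Conversely, let $\mathrm{OPT}<|V|$ and take $y$ from Lemma 4. By (i), $y$ vanishes on the fillers, and $y_{s_i}=(-1)^i\lambda$ for some $\lambda$. Again by (i),

$$\sum_{\ell\in S}y_{o_\ell}=-\lambda\qquad\text{for every test }S.\tag{7}$$

For $\ell\le N$, apply (ii) to the column of the test $\{\ell,\ell+N\}$ with $p=s_{2\ell+1}$. Since $N\ge2$, this column has only fillers strictly between $p$ and $p+D$. Its sum up to $p$ is $y_{o_\ell}$. So $y_{o_\ell}\in\{0,-\lambda\}$, and by (7) the same holds for $y_{o_{\ell+N}}$.

Since $y\ne0$, we conclude that $\lambda\ne0$. By (7), the literals with $y_{o_\ell}=-\lambda$ meet every test exactly once. This proves Theorem 4 in the first case.

### 4.2 Schemes with the Full Interval

As in the flow model of [2], we place *nodes* $0,\dots,n$ at the boundaries of the rows $1,\dots,n$. We write $(s,t]=\{s+1,\dots,t\}$. A singleline is an arc $i\to i+1$, and a translate of the full interval is an arc $i\to i+D+1$. A directed path from $s$ to $t$ tiles the column $(s,t]$.

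Call a binary word *good* if it is a concatenation of copies of

$$w_1=1^D0^D,\qquad w_2=1^D0^{D-1}1^D0^D,\qquad w_3=1^D0^D1^{D-1}0^D.$$

**Lemma 6.** *If the bits $\alpha,\beta,\gamma$ are not all equal, then $\alpha\beta^{D-1}\gamma$ can be extended to a good word by adding exactly $12D^2$ letters on each side.*

*Proof.* All six words $\alpha\beta^{D-1}\gamma$ occur in $w_2w_3$, which has length less than $8D$. After placing this word, at least $12D^2-8D\ge8D^2$ positions remain on each side. The lengths $2D$ and $4D-1$ of $w_1$ and $w_2$ are coprime. So every integer that is at least $8D^2$ is the length of a good word. □

Take an instance of Not-All-Equal 3SAT. For each triple $(v,v',v'')$, form a block consisting of $12D^2$ nodes, a *window* of $D+1$ nodes, and another $12D^2$ nodes. The first node of the window carries $v$, the last one carries $v''$, and the others carry $v'$.

The blocks, followed by $D$ further nodes, form the *upper* nodes $0,\dots,L$. Put $n=2L+D+1$, and write $s^*=n-s$ for the mirror image of a node $s$. The columns are

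- $(s,t^*]$ for all upper nodes $s,t$ that are equal or carry the same variable,
- $(0,L^*]$ and $(D,L+1]$,
- the singletons $\{i\}$ for $L+2\le i\le L+D$.

Since $(0,n]$ is a column, we have $T=n$.

Suppose there is a satisfying assignment. By Lemma 6, we can color each block by a good word so that the window nodes receive the values of their variables. Color the next $2D$ nodes, which end at $L+D$, by $w_1$. The nodes $0,\dots,L+D$ now spell a good word. The nodes $0$ and $L$ have color $1$, and the nodes $D$ and $L+1$ have color $0$.

For each node $i<L$, choose the arc $i\to i+1$ if both ends have the same color, and the arc $i\to i+D+1$ otherwise. Every maximal run of a good word has length at most $D$, and two adjacent runs have total length at least $2D-1\ge D+1$. So a long arc leads from the end of a run into the next run of the same color. In particular, we have chosen the arc $L-D\to L+1$. Hence every upper node of color $1$ reaches $L$, and every upper node of color $0$ reaches $L+1$.

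Add the mirror image $j^*\to i^*$ of each chosen arc $i\to j$. Add also the arc $L\to L^*$ and the $D-1$ short arcs from $L+1$ to $L+D=(L+1)^*$. Now $s$ reaches $t^*$ whenever the upper nodes $s$ and $t$ have the same color. All columns are thus tiled, and we have used $2L+D=n-1$ lines.

Conversely, let $\mathrm{OPT}<n$, take $y$ from Lemma 4, and put $Y(s)=y_1+\dots+y_s$. By (i), we have $Y(s)=Y(s^*)$ for every upper node $s$, and nodes that carry the same variable have the same value. Moreover,

$$Y(0)=Y(L),\qquad Y(D)=Y(L+1)=\dots=Y(L+D).$$

Apply (ii) to the column $(s,s^*]$ with $p=L+1$. It shows that $Y(s)\in\{Y(L),Y(L+1)\}$ for every upper node $s$. So $Y$ takes no other values at all. Since $y\ne0$, these two values differ, and we use them as truth values.

Suppose that $Y$ is constant on a window $w,\dots,w+D$. Then $y$ vanishes on the rows $w+1,\dots,w+D$. Apply (ii) with $p=w+1$ to the columns $(0,L^*]$ and $(D,L+1]$. We obtain $Y(0)=Y(w+1)=Y(D)$, a contradiction. Hence no triple is constant. This completes the proof of Theorem 4. □

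### 4.3 The Matchable Subset Problem

In the Matchable Subset Problem [1], we are given a graph and vertex sets $V_1,\dots,V_m$. We seek a smallest edge set that contains a perfect matching of each $V_j$. A self-loop may be used to match its vertex. On the $b$-th power of a path with all self-loops, this is black/white addressing for the scheme $\{\{0\},\{0,1\},\dots,\{0,b\}\}$. The problem is also posed in [1] for graphs without self-loops, and there the threshold moves by one.

**Theorem 5.** *For every fixed $b\ge2$, the Matchable Subset Problem is NP-complete on $b$-th powers of paths with all self-loops. On graphs without self-loops, it is NP-complete for bandwidth at most three and solvable in polynomial time for bandwidth at most two.*

*Proof.* The first statement is a case of Theorem 4.

*Bandwidth three.* Given an instance of One-in-Three 3SAT, put $J=2N+1$ and take two paths $p_0,\dots,p_{2J}$ and $q_0,\dots,q_{2J}$. For each literal $\ell$, add an edge $o_\ell o'_\ell$ on two new vertices, and the two *connectors* $o_\ell p_{2\ell}$ and $o'_\ell q_{2\ell}$. Placing $p_i,q_i,o_\ell,o'_\ell$ at positions $3i,\,3i+2,\,6\ell+1,\,6\ell+4$ shows that the bandwidth is at most three.

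Each path edge is one of the sets to be matched. For each test $S$, a further set consists of both paths and all $o_\ell,o'_\ell$ with $\ell\in S$. Each path has one more vertex of even index than of odd index. So in a perfect matching of this set, exactly one literal of $S$ uses both of its connectors, and the others use their edges $o_\ell o'_\ell$. Every choice of that literal gives a perfect matching.

The complementary pairs therefore force at least $4J+3N$ edges. If this bound is attained, then in each pair one literal has only its connectors and the other has only its edge $o_\ell o'_\ell$. Call the former true. The set of a clause is matchable if and only if exactly one of its literals is true. Hence the bound is attained if and only if the instance is satisfiable.

*Bandwidth two.* Number the vertices $1,\dots,n$ so that adjacent vertices differ by at most two, which is possible in polynomial time [12]. If $i\notin V_j$, then $\{i-1,i+1\}$ is the only possible matching edge that passes over $i$. A perfect matching of $V_j$ uses it if and only if $|V_j\cap[1,i]|$ is odd. We mark these edges as mandatory. If they do not form a matching within $V_j$, the instance is infeasible.

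Delete their ends from $V_j$. Each deleted vertex is next to a position outside $V_j$, so no matching edge passes over it. Thus every remaining maximal interval $(s,t]$ has to be matched by itself.

Define a digraph on $0,\dots,n$. It has a short arc $i\to i+2$ if the edge $\{i+1,i+2\}$ is selected. It has a long arc $i\to i+4$ if both $\{i+1,i+3\}$ and $\{i+2,i+4\}$ are selected. By considering the mate of $s+1$, we see that $(s,t]$ is matchable if and only if $s$ reaches $t$. We call $(s,t)$ a *demand*.

We now use dynamic programming. At time $\tau$, all edges within $[1,\tau]$ have been decided, and the mandatory ones have been selected. Let $Z$ be the set of nodes $s\le\tau$ that have a demand $(s,t)$ with $t>\tau$. The state records whether $\{\tau-2,\tau\}$ is selected and, for each $v\in[\tau-3,\tau]$, the set $Z_v$ of nodes in $Z$ that reach $v$. We discard a partial solution if it fails a demand with $t\le\tau$, or if the sets $Z_v$ do not cover $Z$. The state contains all the information needed for the next step, so it remains to count the states.

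Walk backwards from $v$ for as long as the only arc entering the current node is a long one. Let $w$ be the node where the walk stops. If no arc enters $w$, then $Z_v=Z\cap\{v,v-4,\dots,w\}$.

Otherwise the arc $w-2\to w$ is present. Any $s\in Z$ with $s<w$ and $s\equiv w\pmod2$ has a path into $[\tau-3,\tau]$. This path ends at a node $\ge w-2$, so it visits $w-2$ or $w$. Thus $s$ reaches $w$, and

$$Z_v=Z\cap\big(\{v,v-4,\dots,w\}\cup\{w-2,w-4,\dots\}\big).$$

Each $Z_v$ therefore has $O(n)$ possible values, and there are $O(n^4)$ states per step. □

## 5 Cutting the Image

The hard instances above depend on a single time unit and on interactions between distant rows. If a small relative error is acceptable, we can cut the image into short blocks and solve these separately.

**Theorem 6.** *Fix a scheme $\mathcal F$, and let $0<\varepsilon\le1$.*

*(i) For fixed $\varrho$, a timing of length at most $(1+\varepsilon)\mathrm{OPT}$ and its subframes can be computed in time $2^{O(1/\varepsilon)}nm$. The algorithm is fully combinatorial, reads the image once from top to bottom, and stores $O(1/\varepsilon)$ rows.*

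*(ii) If $\varrho$ is unbounded and the entries are given in binary, the same ratio is achievable in time $(2/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size.*

*(iii) In cases (b) and (c) of Theorem 1, no approximation scheme for $\mathrm{OPT}$ runs in time $2^{o(1/\varepsilon)}(nm)^{O(1)}$, unless the Exponential Time Hypothesis fails.*

*Proof.* Let $L=\lceil\kappa/\varepsilon\rceil$. Divide the rows into chunks of $2DL$ rows, and each complete chunk into $L$ strips of $2D$ rows. In each complete chunk, select a strip that minimizes $\sum\bar r_i$, and cut the image in the middle of this strip. The resulting blocks have at most $4DL$ rows.

A line that crosses a cut lies within the selected strip. Delete all such lines from an optimal timing, and add $\bar r_i$ to the singleline of each row $i$ in a selected strip. This yields a timing for every block. Hence the optima of the blocks sum to at most

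$$\mathrm{OPT}+T/L\le(1+\varepsilon)\mathrm{OPT}.$$

(i) A block contains $\mu=O(1/\varepsilon)$ lines, and no line needs a capacity above $\varrho$. Enumerate all $u\in\{0,\dots,\varrho\}^\mu$ and, for each column, all $f\le u$. This solves the block with $2^{O(\mu)}m$ additions, subtractions, and comparisons.

(ii) Let $T'$ be the row-by-row time of a block. If $T'<\kappa^2\mu/\varepsilon$, there are only $\binom{T'+\mu}{\mu}=(2/\varepsilon)^{O(\mu)}$ nonnegative integer vectors of sum at most $T'$. We enumerate them as in (i).

Otherwise, solve the LP-relaxation of the block and round all variables down. Each pixel then lacks an integer amount, which is at most the number of lines through its row. Singlelines of total capacity $\kappa\mu\le\varepsilon T'/\kappa$ repair all columns at once. This is at most $\varepsilon$ times the optimum of the block. The overall ratio is $(1+\varepsilon)^2$, and we rescale $\varepsilon$.

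(iii) Under the hypothesis, neither of our two source problems can be solved in time $2^{o(s)}$, where $s$ counts variables and clauses. This follows from the sparsification lemma [13] and the standard linear-size reductions from 3SAT. The images in Theorems 2 and 4 have $n=O(s)$ rows, polynomially many columns, and $\mathrm{OPT}\le2n$. With $\varepsilon=1/(2n+1)$, an approximation scheme would solve them exactly. □

Theorem 6 says little about images whose saving is small compared with $T$. By Theorem 4, this cannot be remedied for schemes that are not simple. For simple schemes it can, which completes the proof of Theorem 1.

**Theorem 7.** *For a simple scheme, fixed $\varrho$, and $0<\varepsilon\le1$, a timing with at least $1-\varepsilon$ times the maximum saving can be computed in time $n^{O(1/\varepsilon)}m^{O(1)}$.*

*Proof.* It suffices to consider CDA on the rows $1,\dots,n$. Write $h_i=\bar r_i-a_i$ and $b_i=u(\{i,i+1\})$, with $b_0=b_n=0$. Call a timing *normal* if $h_i\ge\max\{b_{i-1},b_i\}$ for all $i$.

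Among the optimal timings, one that minimizes $\sum b_i$ is normal. To see this, note first that optimality gives $h_i\ge0$. Suppose that $u(e)>h_i$ for some $e=\{i,i'\}$. Lower $u(e)$ by one and raise $a_{i'}$ by one. A column that used the full capacity of $e$ had $f(\{i\})\le\bar r_i-u(e)<a_i$. So it can replace one unit on $e$ by one unit on each of the two singlelines. The result is an optimal timing with smaller $\sum b_i$, a contradiction.

A normal timing is described by a multiset of intervals of rows: at row $i$, we let $h_i-b_{i-1}$ intervals begin and $h_i-b_i$ intervals end. Then $h_i$ counts the intervals that contain $i$, and $b_i$ counts those that contain both $i$ and $i+1$. The number of intervals is $\sum_i(h_i-b_i)$, which is exactly the saving.

Let $\lambda=\lceil\varrho/\varepsilon\rceil$. For each block of consecutive rows, enumerate all multisets of at most $\lambda+3\varrho$ intervals, and keep the largest one that describes a timing of the block. By total unimodularity, this can be tested in polynomial time. Then find the best partition of the rows into blocks by dynamic programming.

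For the analysis, take a normal optimal timing with saving $s$. Scan the rows, and cut as soon as at least $\lambda$ intervals have ended since the last cut. There are at most $s/\lambda$ cuts, and fewer than $\lambda+\varrho$ intervals end in each block. At each cut, replace every unit on the crossing doubleline by two singlelines. This costs $b_i\le\varrho$ per cut. So the blocks together still save at least $(1-\varepsilon)s$, and each of them saves less than $\lambda+\varrho$.

An optimal timing of one block saves at most $2\varrho$ more than this. Otherwise we could improve the global optimum by cutting only at the two ends of that block and substituting the better timing. Hence the enumeration finds the optimum of every block of this partition. □

Our reductions use an unbounded number of columns, and for fixed $\varrho$ this is necessary unless P = NP. If $m$ is fixed as well, the residual content of the last $D$ rows takes only constantly many values, and dynamic programming applies. We leave open whether Theorem 7 extends to unbounded $\varrho$, and whether three grey levels suffice in Theorem 3. The constants in Theorem 6 come from exhaustive search, so a driver chip would need a faster solver for short blocks. The theorem shows that such a solver is enough for near optimal addressing with any scheme of bounded bandwidth.
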